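\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\EFA}{E_{\mathrm{FA}}}
\newcommand{\EMD}{E_{\mathrm{MD}}}
\newcommand{\rFA}{\rho_{\mathrm{FA}}}
\newcommand{\rMD}{\rho_{\mathrm{MD}}}
\newcommand{\Dm}{D_{\mathrm{m}}}
\newcommand{\Dc}{D_{\mathrm{c}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}

\title{Soft Covering via Hypothesis Testing:\\
Doubly Exponential Tails of the Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

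\begin{document}
\maketitle

\begin{abstract}
We consider the Neyman--Pearson test between i.i.d.\ noise and the channel output of a random fixed-composition codebook with $M=\lceil e^{nR}\rceil$ codewords. Merhav's self-averaging theorem states that the false-alarm (FA) and missed-detection (MD) exponents of this test converge almost surely. We study the probability of the exceptional codebooks. For every discrete memoryless channel, and away from the discontinuities of the limiting exponents, each error probability is exponentially smaller than its typical value with probability at most $e^{-cnM}$, and exponentially larger with doubly exponentially small probability. We then find the exact doubly exponential rate of the latter event, and determine when it is impossible, apart from boundary cases. For FA this is done for every channel. For MD it is done for channels with positive transition probabilities, where the rate is given by a single-letter isoperimetric formula with a binary auxiliary variable. The general tail bounds and the FA rate extend to mismatched detectors whose channel model allows every transition of the true channel.
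\end{abstract}

\section{Introduction}
\label{sec:intro}

When a random code of rate $R>I(X;Y)$ drives a discrete memoryless channel (DMC), the output is hard to tell from an i.i.d.\ sequence. This is Wyner's soft covering lemma~\cite{Wyner75}, which underlies the theory of channel resolvability~\cite{HanVerdu93}. The exact exponent of the approximation error of a random code was found by Parizi, Telatar and Merhav~\cite{PTM17} for relative entropy, by Yu and Tan~\cite{YuTan19} for R\'enyi divergences, and by Yagli and Cuff~\cite{YagliCuff19} for total variation. Cuff~\cite{Cuff16} showed that the codebooks for which the approximation fails have doubly exponentially small probability.

Merhav~\cite{MerhavA} recast soft covering, at all rates, as a hypothesis testing problem, and gave single-letter exponents $\EFA$ and $\EMD$ for the ensemble averages of the false-alarm (FA) probability $\alpha_n$ and the missed-detection (MD) probability $\beta_n$. The main result of his subsequent paper~\cite[Theorems 1 and 2]{MerhavB} is \emph{self-averaging}: $-\frac1n\log\alpha_n\to\EFA$ and $-\frac1n\log\beta_n\to\EMD$ almost surely. There, the probability that $\alpha_n$ or $\beta_n$ exceeds its typical value by a factor $e^{n\epsilon}$ is bounded by about $e^{-n\epsilon}$, using Markov's inequality. That proof yields a doubly exponential bound in one case, namely, for an atypically small $\alpha_n$ when the dominant joint type has mutual information below $R$.

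How rare are the exceptional codebooks? There are four tails to consider. We call the event that an error probability is too small its \emph{lower tail}, and the event that it is too large its \emph{upper tail}. At a continuity point of the exponents, and with $M$ denoting the number of codewords, our results are the following.
\begin{enumerate}[label=(\roman*)]
\item For every DMC, both lower tails have probability at most $e^{-cnM}$. Every non-empty event has probability at least $e^{-c'nM}$, so this is the exact order whenever the tail is non-empty.
\item For every DMC and $0<E<\EFA$, we give a single-letter function $\rFA(E)>0$ such that $\Pr\{\alpha_n\ge e^{-nE}\}=\exp\{-e^{n\rFA(E)+o(n)}\}$ if $\rFA(E)<R$. If $\rFA(E)>R$, the event is eventually empty.
\item For every DMC, the upper tail of $\beta_n$ is doubly exponentially small. If all transition probabilities are positive, then for each $0<E<\EMD$, except possibly one value, we decide whether $\{\beta_n\ge e^{-nE}\}$ is eventually empty and, if it is not, we find its exact doubly exponential rate $\rMD(E)$.
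\end{enumerate}
Self-averaging at continuity points is an immediate consequence. Our proofs do not use the theorems of~\cite{MerhavA,MerhavB}. They also avoid a gap in the MD proof of~\cite{MerhavB} (Remark~\ref{rem:gap}), and we show that the statement there about $\E\{\log\beta_n\}$ requires conditioning on $\beta_n>0$.

The closest earlier work on such tails concerns other quantities. Tamir, Merhav, Weinberger and Guill\'en i F\`abregas~\cite{TMWG20} bounded both tails of the decoding error exponent of a random code (see also~\cite{TCFG}), and Liu, Yassaee and Verd\'u~\cite{LYV} found the exact doubly exponential rate in the mutual covering lemma. Our MD formula has the max--min form of the solution by Ahlswede and Zhang~\cite{AZ99} of the asymptotic isoperimetric problem. Like them, we use the inherently typical subset lemma of Ahlswede, Yang and Zhang~\cite{AYZ97}, and the reduction to a binary auxiliary variable by duality follows an idea of Yu~\cite{Yu22}. The additional difficulty here is that the set of missed outputs depends on the codebook, and there are too many candidate sets for a union bound. We overcome it by a greedy construction in the spirit of the container method~\cite{KW82,BMS15,ST15}.

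The paper is organized as follows. Section~\ref{sec:setup} fixes the model and the notation. Sections~\ref{sec:FA} and~\ref{sec:MD} treat the FA and MD tails. Section~\ref{sec:disc} interprets the formulas and gives examples. Section~\ref{sec:mismatch} deals with mismatch, and Section~\ref{sec:conclusion} lists what remains open.

\section{Setup, Notation and Objectives}
\label{sec:setup}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$, and let $P_X$ be an input distribution with positive rational entries. The block-length $n$ runs over the integers for which the type class $\calT(P_X)$ is non-empty. We discard the output letters that never occur, so that the output marginal $P_Y$ of $P_X\otimes W$ is positive, and we write $P_0\dfn P_Y^{\otimes n}$. Logarithms are natural, $[a]_+\dfn\max\{a,0\}$, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

Fix a rate $R>0$ and a threshold $\tau\in\mathbb{R}$. The codewords $x^n(1),\ldots,x^n(M)$, where $M=\lceil e^{nR}\rceil$, are drawn independently from the uniform distribution $\mu$ on $\calT(P_X)$. For $\calJ\subseteq\{1,\ldots,M\}$, let
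\begin{equation}
L_{\calJ}(y^n)\dfn\frac1M\sum_{m\in\calJ}\frac{W^n(y^n|x^n(m))}{P_0(y^n)}.
\end{equation}
The likelihood ratio is $L\dfn L_{\{1,\ldots,M\}}$. An output $y^n$ is \emph{missed} if $L(y^n)<e^{n\tau}$. The two error probabilities are the following functions of the codebook:
\begin{equation}
\alpha_n\dfn P_0\{y^n:\,L(y^n)\ge e^{n\tau}\},\qquad
\beta_n\dfn\sum_{y^n\text{ missed}}P_0(y^n)L(y^n).
\label{eq:ab}
\end{equation}

Let $\calQ$ be the compact convex set of distributions $Q=Q_{XY}$ with $Q_X=P_X$ that vanish wherever $W$ does. For $Q\in\calQ$, write $I_Q\dfn I_Q(X;Y)$, $\Dm(Q_Y)\dfn D(Q_Y\|P_Y)$, $\Dc(Q)\dfn D(Q_{Y|X}\|W|P_X)$, and
\begin{align}
\imath(Q)&\dfn\sum_{x,y}Q(x,y)\log\frac{W(y|x)}{P_Y(y)}=\Dm(Q_Y)-\Dc(Q)+I_Q,\label{eq:i}\\
\lambda(Q)&\dfn\max\{\imath(Q)-R,\ \imath(Q)-I_Q\}.
\end{align}
For any distribution $Q_Y$ and any $s\ge0$, let
\begin{equation}
\Delta(Q_Y,s)\dfn\sup\{\imath(Q')-I_{Q'}:\ Q'\in\calQ,\ Q'_Y=Q_Y,\ I_{Q'}\le s\}.
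\end{equation}
The function $\imath$ is affine, $I_Q$ is convex on $\calQ$, and $\Delta\le0$ by data processing. The exponents of~\cite{MerhavA,MerhavB} are
\begin{align}
\EFA(\tau,R)&\dfn\inf\{\Dm(Q_Y)+[I_Q-R]_+:\ Q\in\calQ,\ \lambda(Q)\ge\tau\},\label{eq:EFA}\\
\EMD(\tau,R)&\dfn\inf\{\Dc(Q):\ Q\in\calQ,\ \imath(Q)<R+\tau,\ \Delta(Q_Y,R)<\tau\}.\label{eq:EMD}
\end{align}
In those papers, the constraint $\imath(Q)<R+\tau$ appears as $\lambda(Q)<\tau$, which is equivalent when $\Delta(Q_Y,R)<\tau$. We usually omit the arguments $(\tau,R)$.

In order to state our theorems for every pair $(\tau,R)$, we use the monotone limits
\begin{equation}
\EFA^+\dfn\lim_{\eta\downarrow0}\EFA(\tau+\eta,R)\ge\EFA,\qquad
\EMD^-\dfn\lim_{\eta\downarrow0}\EMD(\tau+2\eta,R-\eta)\le\EMD.
\end{equation}
Both are equalities at continuity points. More specifically, $\EFA^+=\EFA$ whenever $\tau\notin\{0,\max_{\calQ}\imath-R\}$. Indeed, a minimizer in~\eqref{eq:EFA} then becomes strictly feasible after a slight mixing with $P_X\otimes W$ or with a maximizer of $\imath$. By monotonicity, $\EMD^-=\EMD$ at all but countably many points of each line $\tau+2R=\text{const}$.

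We next collect some facts from the method of types~\cite{CK}. There are at most $v_n\dfn(n+1)^{|\calX||\calY|}$ joint types. For a joint type $Q$ with $Q_X=P_X$, the \emph{shell} $\calT(Q|y^n)$ of $y^n\in\calT(Q_Y)$ is the set of all $x^n$ that have joint type $Q$ with $y^n$. The shell $\calT(Q|x^n)$ is defined symmetrically. Let $N(Q|y^n)$ be the number of indices $m$ with $x^n(m)\in\calT(Q|y^n)$, so that
\begin{equation}
L(y^n)=\frac1M\sum_{Q\in\calQ}N(Q|y^n)\,e^{n\imath(Q)},
\label{eq:L}
\end{equation}
the sum being over joint types. We have $P_0(\calT(Q_Y))\le e^{-n\Dm(Q_Y)}$ and $W^n(\calT(Q|x^n)|x^n)\le e^{-n\Dc(Q)}$, and both bounds are tight up to polynomial factors. If $\nu$ denotes the uniform distribution on $\calT(Q_Y)$, then
\begin{equation}
p_Q\dfn\mu(\calT(Q|y^n))=\nu(\calT(Q|x^n))=e^{-nI_Q+O(\log n)},
\end{equation}
uniformly in $Q$. We will also use the following.
\begin{enumerate}[label=(T\arabic*)]
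\item For any list of $K$ words of $\calT(P_X)$, the number of those that lie in $\calT(Q|y^n)$ has mean $Kp_Q$ under $y^n\sim\nu$. For any $F\subseteq\calT(Q_Y)$, the fraction of $\calT(Q|x^n)$ that lies in $F$ has mean $\nu(F)$ under $x^n\sim\mu$. Both facts follow by double counting.
\item A binomial variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$.
\item Every element of $\calQ$ is a limit of joint types in $\calQ$. Moreover, suppose that joint types $Q^{(n)}$ on a product of two finite sets converge to $Q$, and that $Q'$ has the same marginals as $Q$. Then there are joint types converging to $Q'$ that have the same marginals as $Q^{(n)}$ and vanish wherever $Q^{(n)}$ and $Q'$ both do. To see this, choose $\theta_n\to0$ with $Q^{(n)}\ge(1-\theta_n)Q$, and round each entry of $Q^{(n)}+(1-\theta_n)(Q'-Q)$ up or down to a multiple of $1/n$. By the integrality of network flows, this can be done without changing the marginals.
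\item Every non-empty set of codebooks has probability at least $|\calX|^{-nM}$.
\end{enumerate}

Our objective is to estimate the tails of $\alpha_n$ and $\beta_n$. For an event $A$, define
\begin{equation}
\Gamma_n(A)\dfn\frac1n\log\log\frac1{\Pr(A)},
\end{equation}
so that $\Gamma_n(A)\to\rho$ means $\Pr(A)=\exp\{-e^{n\rho+o(n)}\}$. For the empty event, $\Gamma_n=\infty$.

\section{The FA Tails}
\label{sec:FA}

For $E>0$, define
\begin{equation}
\rFA(E)\dfn\min_{Q\in\calQ:\ \Dm(Q_Y)\le E}
\Bigl\{[R+\tau-\imath(Q)]_++[\Dm(Q_Y)+I_Q-E]_+\Bigr\}.
\label{eq:rFA}
\end{equation}

\begin{theorem}
\label{thm:FA}
Let $W$ be any DMC, $R>0$ and $\tau\in\mathbb{R}$.
\begin{enumerate}[label=(\alph*)]
\item If $\EFA^+<E<\infty$, there is $c>0$ such that $\Pr\{\alpha_n\le e^{-nE}\}\le e^{-cnM}$ for all large $n$.
\item If $0<E<\EFA$, then
\begin{equation}
\liminf_{n\to\infty}\Gamma_n\{\alpha_n\ge e^{-nE}\}\ge\rFA(E)>0.
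\label{eq:FAconv}
\end{equation}
If, in addition, $\rFA(E)<R$, the limit exists and equals $\rFA(E)$. If $\rFA(E)>R$, the event is empty for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Some element of $\calQ$ has $\lambda>\tau$ and $\Dm+[I-R]_+<E$. Let $Q=Q^{(n)}\in\calQ$ be types converging to it, and set $k\dfn\lceil Me^{n(\tau-\imath(Q))}\rceil$. By the definition of $\lambda$, the number being rounded is $o(1)$ or $o(Mp_Q)$. Hence, for large $n$,
\begin{equation}
k=1\quad\text{or}\quad k<Mp_Q/4.
\label{eq:kcases}
\end{equation}
Let $S_m$ be the set of $y^n\in\calT(Q_Y)$ whose shell $\calT(Q|y^n)$ contains at least $k$ of the first $m$ codewords. These sets increase with $m$, and $L\ge e^{n\tau}$ on $S_M$. Thus, for some $\delta>0$ and all large $n$, the event $\alpha_n\le e^{-nE}$ implies
\begin{equation}
\nu(S_M)\le\frac{e^{-nE}}{P_0(\calT(Q_Y))}\le e^{-n\delta}\min\{1,Mp_Q\}.
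\label{eq:SM}
\end{equation}

Call the index $m$ \emph{wasted} if $\nu(S_{m-1})\le e^{-n\delta}$ and more than half of $\calT(Q|x^n(m))$ lies in $S_{m-1}$. By (T1) and Markov's inequality, this has conditional probability at most $2e^{-n\delta}$ given the earlier codewords. So the probability that at least $M/2$ indices are wasted is at most $2^M(2e^{-n\delta})^{M/2}$.

It remains to show that~\eqref{eq:SM} forces that many wasted indices. Let $\Phi$ be the $\nu$-mean of $\min\{N(Q|y^n),k\}$, and insert the codewords one at a time. Under~\eqref{eq:SM}, each index that is not wasted increases $\Phi$ by at least $p_Q/2$. On the other hand, $\Phi=\nu(S_M)$ if $k=1$, and $\Phi\le k$ always. By~\eqref{eq:kcases} and~\eqref{eq:SM}, $\Phi<Mp_Q/4$. Therefore fewer than $M/2$ indices are not wasted.

\medskip
\emph{Part (b): upper bound on the probability.} If $\rFA(E)$ were zero, some $Q$ would have $\imath(Q)\ge R+\tau$ and $\Dm(Q_Y)+I_Q\le E$, contradicting $E<\EFA$. So $\rFA(E)>0$. Fix $\epsilon\in(0,\rFA(E))$ and $E'\in(E,\EFA)$. On the compact set
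\[
\calQ'\dfn\{Q\in\calQ:\ \Dm(Q_Y)+[I_Q-R]_+\le E'\}
\]
we have $\lambda<\tau$, and hence $\lambda\le\tau-2\delta$ for some $\delta>0$. For large $n$, every type $Q\in\calQ'$ therefore satisfies
\begin{equation}
k_Q\dfn Me^{n(\tau-\imath(Q))}/v_n\ge e^{n\delta}\max\{1,Mp_Q\}.
\label{eq:kQ}
\end{equation}

Suppose that $\alpha_n\ge e^{-nE}$. By~\eqref{eq:L}, there is a type $Q\in\calQ$ for which the set
\[
S\dfn\{y^n\in\calT(Q_Y):\ N(Q|y^n)\ge Me^{n(\tau-\imath(Q))}/v_n\}
\]
has $P_0(S)\ge e^{-nE}/v_n$. Since $N(Q|y^n)\ge1$ on $S$, (T1) gives
\begin{equation}
e^{n(\Dm(Q_Y)-E)}/v_n\le\nu(S)\le\min\{1,Mp_Q\}.
\label{eq:nuS}
\end{equation}
In particular, $\Dm(Q_Y)\le E+o(1)$, and $Q\in\calQ'$ for large $n$.

Now mark codewords (that is, their indices) greedily. As long as some shell $\calT(Q|y^n)$ contains at least $k_Q/2$ unmarked codewords, select it and mark them all. Let $K$ be the final number of marked codewords. They lie in the union of at most $2K/k_Q$ shells. When the procedure stops, the shell of each $y^n\in S$ contains more than $k_Q/2$ marked codewords. Thus $K\ge k_Q/2$ and, by (T1), $Kp_Q\ge\nu(S)k_Q/2$. Using~\eqref{eq:nuS}, the inequality $\imath(Q)<R+\tau$ on $\calQ'$, and the compactness of $\calQ$, we obtain for large $n$
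\begin{equation}
K\ge\frac{k_Q}{2}\max\Bigl\{1,\frac{\nu(S)}{p_Q}\Bigr\}\ge K_0\dfn e^{n(\rFA(E)-\epsilon)}.
\end{equation}
Since $K\le M$, this is impossible if $\rFA(E)-\epsilon>R$, which proves the last assertion of~(b).

For fixed $Q\in\calQ'$ and $K\ge k_Q/2$, let $j=\lfloor2K/k_Q\rfloor$. By~\eqref{eq:kQ}, for large $n$ there are at most $|\calY|^{nj}\le e^K$ lists of $j$ shells of type $Q$. The union of the shells in a given list contains $K$ or more codewords with probability at most
\[
\binom MK(jp_Q)^K\le\Bigl(\frac{2eMp_Q}{k_Q}\Bigr)^K\le e^{-3K}.
\]
Summing over the lists, over $K\ge K_0$ and over $Q$ gives $\Pr\{\alpha_n\ge e^{-nE}\}\le2v_ne^{-2K_0}$. This proves~\eqref{eq:FAconv}.

\medskip
\emph{Part (b): lower bound on the probability.} Let $\rFA(E)+3\epsilon<R$. Mixing a minimizer in~\eqref{eq:rFA} slightly with $P_X\otimes W$, we find $Q^*$ with $\Dm(Q^*_Y)<E$ at which the objective is at most $\rFA(E)+\epsilon$. Take types $Q=Q^{(n)}\to Q^*$ in $\calQ$, and set
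\[
k=\bigl\lceil e^{n([R+\tau-\imath(Q^*)]_++\epsilon)}\bigr\rceil,\qquad
j=\bigl\lceil e^{n([\Dm(Q^*_Y)+I_{Q^*}-E]_++\epsilon)}\bigr\rceil,
\]
so that $jk\le M$ for large $n$. The shells $\calT(Q|x^n)$ of $j$ independent random words cover, on average, a fraction $1-(1-p_Q)^j\ge\frac12\min\{1,jp_Q\}$ of $\calT(Q_Y)$. Fix $j$ words that cover at least this fraction, and require the first $jk$ codewords to be $k$ copies of each. Every covered $y^n$ then has $L(y^n)\ge ke^{n\imath(Q)}/M\ge e^{n\tau}$. Consequently, for large $n$,
\[
\alpha_n\ge e^{-o(n)}\min\bigl\{e^{-n\Dm(Q^*_Y)},\,e^{-n(E-\epsilon)}\bigr\}\ge e^{-nE}.
\]
The requirement is met with probability at least $|\calX|^{-njk}$. Hence $\limsup\Gamma_n\{\alpha_n\ge e^{-nE}\}\le\rFA(E)+3\epsilon$.
\end{proof}

\begin{corollary}
\label{cor:FA}
If $\EFA^+=\EFA$, then $-\frac1n\log\alpha_n\to\EFA$ almost surely, and $-\frac1n\E\{\log\alpha_n\}\to\EFA$.
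\end{corollary}

\begin{proof}
The first claim follows from the Borel--Cantelli lemma. If $\EFA=\infty$, the second follows from Fatou's lemma. Otherwise, $\alpha_n>0$ for every codebook when $n$ is large. For $\tau\le0$ this holds because $L$ has $P_0$-mean one. For $\tau>0$ it holds because $\EFA^+<\infty$ implies $\max_{\calQ}\imath>R+\tau$. Thus $\alpha_n\ge(\min_yP_Y(y))^n$, and bounded convergence applies.
\end{proof}

\section{The MD Tails}
\label{sec:MD}

\subsection{General channels}

\begin{theorem}
\label{thm:MD}
Let $W$ be any DMC, $R>0$ and $\tau\in\mathbb{R}$.
\begin{enumerate}[label=(\alph*)]
\item If $\EMD<E<\infty$, there is $c>0$ such that $\Pr\{\beta_n\le e^{-nE}\}\le e^{-cnM}$ for all large $n$.
\item If $0<E<\EMD^-$, then $\liminf_{n\to\infty}\Gamma_n\{\beta_n\ge e^{-nE}\}>0$. If, in addition, $\tau\ge0$, the event is empty for all large $n$.
\end{enumerate}
\end{theorem}

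Two observations will serve both here and in the next subsection. First, since $\Delta(Q_Y,s)$ is non-decreasing in $s$, the definition of $\EMD^-$ gives
\begin{equation}
Q\in\calQ,\quad\imath(Q)\le R+\tau,\quad\Delta(Q_Y,R)\le\tau
\quad\Longrightarrow\quad\Dc(Q)\ge\EMD^-.
\label{eq:star}
\end{equation}
Second, suppose that for infinitely many $n$ we are given a codebook with $\beta_n\ge e^{-nE}$. Split $\beta_n$ according to the joint type of the transmitted codeword and the missed output. Some type $Q^{(n)}\in\calQ$ contributes at least $e^{-nE}/v_n$. Its contribution is at most $e^{-n\Dc(Q^{(n)})}$. By~\eqref{eq:ab}, it is also at most $e^{n\tau}P_0(\calT(Q_Y^{(n)}))$. Finally, it is zero unless $e^{n\imath(Q^{(n)})}<Me^{n\tau}$. So along a subsequence, $Q^{(n)}\to Q\in\calQ$ with
\begin{equation}
\Dc(Q)\le E,\qquad\imath(Q)\le R+\tau,\qquad\Dm(Q_Y)\le E+\tau.
\label{eq:limitQ}
\end{equation}

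\begin{proof}[Proof of Theorem~\ref{thm:MD}]
\emph{Part (a).} Take a feasible point of~\eqref{eq:EMD} with $\Dc<E$, and types $Q=Q^{(n)}\in\calQ$ converging to it. There is $\delta>0$ such that, for large $n$, every type $Q'\in\calQ$ with $Q'_Y=Q_Y$ satisfies
\begin{equation}
I_{Q'}\ge R+2\delta\quad\text{or}\quad\imath(Q')-I_{Q'}\le\tau-2\delta.
\end{equation}
Otherwise, a limit point of such types would contradict the constraint $\Delta<\tau$. For an index set $\calJ$, let
\[
F_{\calJ}\dfn\{y^n\in\calT(Q_Y):\ L_{\calJ}(y^n)\ge e^{n\tau}/4\}.
\]
By (T1), a type of the first kind has $N(Q'|y^n)\ge1$ on a set of $\nu$-measure at most $Mp_{Q'}$. A type of the second kind contributes at most $p_{Q'}e^{n\imath(Q')}$ to the $\nu$-mean of $L_{\calJ}$. By Markov's inequality, for large $n$,
\begin{equation}
\nu(F_{\calJ})\le e^{-n\delta}\quad\text{for every codebook and every }\calJ.
\label{eq:FJ}
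\end{equation}
Let $f_{\calJ}(x^n)$ be the fraction of $\calT(Q|x^n)$ that lies in $F_{\calJ}$.

Suppose that $\beta_n\le e^{-nE}$, and consider the pairs $(m,y^n)$ with $y^n\in\calT(Q|x^n(m))$. They have equal weights $W^n(y^n|x^n(m))/M$, whose sum exceeds $2e^{-nE}$ for large $n$. So at least half of the pairs have $L(y^n)\ge e^{n\tau}$. For such a pair, codeword $m$ contributes $e^{n\imath(Q)}/M\le e^{n\tau}/2$ to $L(y^n)$, and the other codewords contribute at least $e^{n\tau}/2$.

We decouple by a random splitting. If $\calJ$ is a uniformly random subset of the indices, then by symmetry each of these pairs satisfies $m\notin\calJ$ and $y^n\in F_{\calJ}$ with probability at least $1/4$. Hence some $\calJ$ has
\[
\sum_{m\notin\calJ}f_{\calJ}(x^n(m))\ge M/8,
\]
and so at least $M/16$ indices $m\notin\calJ$ have $f_{\calJ}(x^n(m))\ge1/16$. For a fixed $\calJ$, and given the codewords indexed by $\calJ$, these events are independent. By (T1) and~\eqref{eq:FJ}, each has probability at most $16e^{-n\delta}$. A union bound over $\calJ$ and over the set of these indices yields
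\[
\Pr\{\beta_n\le e^{-nE}\}\le4^M(16e^{-n\delta})^{M/16}.
\]

\medskip
\emph{Part (b).} If $\tau\ge0$, then $\Delta\le\tau$ everywhere, so~\eqref{eq:limitQ} contradicts~\eqref{eq:star} and the event is eventually empty. For general $\tau$, fix $\eta\in(0,R)$ with $E<\EMD(\tau+2\eta,R-\eta)$. Let $\Omega_n$ be the event that $N(Q'|y^n)\ge Mp_{Q'}/2$ for all types $Q'\in\calQ$ with $I_{Q'}\le R-\eta/2$ and all $y^n\in\calT(Q'_Y)$. By (T2) and a union bound, $\Pr(\Omega_n^c)\le\exp\{-e^{n\eta/3}\}$ for large $n$.

Suppose that, for infinitely many $n$, some codebook in $\Omega_n$ has $\beta_n\ge e^{-nE}$. Take $Q^{(n)}\to Q$ as in~\eqref{eq:limitQ}. By the first two inequalities there and the choice of $\eta$, we have $\Delta(Q_Y,R-\eta)\ge\tau+2\eta$. Using (T3), approximate the maximizer in $\Delta(Q_Y,R-\eta)$ by types $Q'\in\calQ$ with output marginal $Q_Y^{(n)}$. On $\Omega_n$, every $y^n\in\calT(Q_Y^{(n)})$ then has
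\[
L(y^n)\ge\tfrac12p_{Q'}e^{n\imath(Q')}\ge e^{n(\tau+2\eta)-o(n)}.
\]
This is a contradiction, because some output of that type is missed.
\end{proof}

\begin{corollary}
\label{cor:MD}
If $\EMD^-=\EMD$, then $-\frac1n\log\beta_n\to\EMD$ almost surely. If this value is finite, then also $-\frac1n\E\{\log\beta_n\mid\beta_n>0\}\to\EMD$.
\end{corollary}

\begin{proof}
The first claim follows from the Borel--Cantelli lemma. For the second, $\Pr\{\beta_n>0\}\to1$, and on this event $\beta_n\ge w^n/M$, where $w$ is the smallest positive entry of $W$. Bounded convergence applies.
\end{proof}

\begin{remark}
\label{rem:gap}
The proof of~\cite[Theorem 2]{MerhavB} uses the assertion that the enumerators of types with $I_{Q'}>R$ vanish simultaneously for all outputs of a given type. This cannot hold, since by (T1) their average over these outputs is positive. The splitting argument in part (a) replaces that step.
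\end{remark}

\subsection{The exact rate for positive channels}

In this subsection, $W(y|x)>0$ for all $x$ and $y$. For a distribution $Q_{UY}$ on $\calU\times\calY$, with $\calU$ finite, define
\begin{equation}
\kappa(Q_{UY})\dfn\min\Bigl\{I_Q(X;U):\ Q_X=P_X,\ \ I_Q(X;U,Y)\le\min\{R,\ \imath(Q_{XY})-\tau\}\Bigr\},
\label{eq:kappa}
\end{equation}
where the minimum is over all extensions $Q=Q_{UXY}$ of $Q_{UY}$. Let
\begin{align}
\rMD(E)&\dfn R-\sup\bigl\{\kappa(Q_{UY}):\ |\calU|=2,\ D(Q_{Y|U}\|P_Y|Q_U)\le E+\tau\bigr\},\label{eq:rMD}\\
E_0&\dfn-\tau+\inf\{D(Q\|P_X\times P_Y):\ Q\in\calQ,\ \imath(Q)<\tau\}.
\end{align}

\begin{theorem}
\label{thm:exact}
Let all entries of $W$ be positive, and let $R>0$, $\tau\in\mathbb{R}$ and $0<E<\EMD^-$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau\ge\Delta(P_Y,R)$ or $E<E_0$, the event $\{\beta_n\ge e^{-nE}\}$ is empty for all large $n$.
\item If $\tau<\Delta(P_Y,R)$ and $E>E_0$, then
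\begin{equation}
\lim_{n\to\infty}\Gamma_n\{\beta_n\ge e^{-nE}\}=\rMD(E)\in(0,R].
\end{equation}
\end{enumerate}
\end{theorem}

In the soft-covering regime $R>I(X;Y)$, we have $\Delta(P_Y,R)=0$, so the condition on the threshold in (b) is just $\tau<0$.

For positive $W$, the function $\Delta(Q_Y,s)$ is finite, jointly concave and upper semicontinuous on the product of the simplex and $[0,\infty)$. Such a function on a polyhedron is continuous~\cite[Theorems 10.2 and 20.5]{Rock}. We need three lemmas. The first says that the depleted parts of all shells are confined to one small set.

\begin{lemma}
\label{lem:hole}
For all large $n$ and every $K>0$, with probability at least $1-e^{-K/16}$ there is a set $B\subseteq\calT(P_X)$ such that $M\mu(B)<K$ and every shell satisfies
\begin{equation}
M\mu\bigl(\calT(Q|y^n)\setminus B\bigr)\le\max\{2N(Q|y^n),\,n^2\}.
\label{eq:hole}
\end{equation}
\end{lemma}

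\begin{proof}
Start with $B=\emptyset$. As long as some shell violates~\eqref{eq:hole}, add it to $B$. If the procedure stops after $j$ steps, then $B$ is a union of $j$ shells, $M\mu(B)\ge jn^2$, and $B$ contains at most $M\mu(B)/2$ codewords. For a fixed union of $j$ shells with $M\mu(B)\ge\max\{K,jn^2\}$, the last property has probability at most $e^{-(K+jn^2)/16}$, by (T2). Hence the final set has $M\mu(B)\ge K$ with probability at most
\[
\sum_{j\ge1}(v_n|\calY|^n)^je^{-(K+jn^2)/16}\le e^{-K/16}.\qedhere
\]
\end{proof}

A map $y^n\mapsto u^n(y^n)\in\calU^n$ is \emph{causal} if $u_t$ depends only on $t$ and $y^{t-1}$. For a causal map, a joint type $Q_{UXY}$ and a fixed $x^n$,
\begin{align}
\#\{y^n:\ (u^n(y^n),y^n)\text{ has type }Q_{UY}\}&\le e^{nH_Q(Y|U)},\label{eq:c1}\\
\#\{y^n:\ (u^n(y^n),x^n,y^n)\text{ has type }Q_{UXY}\}&\le e^{nH_Q(Y|U,X)}.\label{eq:c2}
\end{align}
Indeed, by causality, $\prod_tQ_{Y|U}(y_t|u_t)$ is a probability distribution on $\calY^n$, and it gives mass $e^{-nH_Q(Y|U)}$ to each sequence counted in~\eqref{eq:c1}. The same argument proves~\eqref{eq:c2}. The second lemma is a version of the inherently typical subset lemma~\cite{AYZ97}. We include a short proof.

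\begin{lemma}
\label{lem:its}
For every $\epsilon>0$ there is a finite alphabet $\calU$ with the following property. For every $n$ and every non-empty $S\subseteq\calY^n$, there are a causal map, a joint type $Q_{UY}$ and a set $S'\subseteq S$ such that $(u^n(y^n),y^n)$ has type $Q_{UY}$ for all $y^n\in S'$, and
\[
|S'|\ge(n+1)^{-|\calU||\calY|}|S|,\qquad|S|\ge e^{n(H_Q(Y|U)-\epsilon)}.
\]
\end{lemma}

\begin{proof}
Take an integer $\ell\ge|\calY|/\epsilon$, and let $\calU$ be the set of functions $u:\calY\to\{0,\ldots,\ell\}$ with $\sum_bu(b)\le\ell+|\calY|$. Let $\pi$ be uniform on $S$, and put $u_t(b)\dfn\lceil\ell\,\pi(b|y^{t-1})\rceil$, with arbitrary conditional distributions after prefixes of probability zero. Let $Q_{UY}$ be the most frequent joint type of $(u^n(y^n),y^n)$ on $S$, and let $S'$ be the set where it occurs. For $y^n\in S'$,
\[
\frac1{|S|}=\prod_{t=1}^n\pi(y_t|y^{t-1})\le e^{n\epsilon}\prod_{t=1}^n\frac{u_t(y_t)}{\ell+|\calY|}\le e^{n\epsilon}e^{-nH_Q(Y|U)}.
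\]
The last step is Gibbs' inequality for the sub-probability vectors $u(\cdot)/(\ell+|\calY|)$.
\end{proof}

By~\eqref{eq:ab}, a missed output contributes most when $L$ is just below the threshold. The third lemma shows how to arrange this.

\begin{lemma}
\label{lem:refill}
Let $S_n\subseteq\calT(Q_Y^{(n)})$, where $Q_Y^{(n)}\to Q_Y$, and suppose that
\[
\imath(P_X\times Q_Y)<\tau<\Delta(Q_Y,R),\qquad\limsup_{n\to\infty}-\tfrac1n\log P_0(S_n)<E+\tau.
\]
Let $\mu'=\mu'_n$ be distributions on $\calT(P_X)$ such that, when all $M$ codewords are drawn independently from $\mu'$, $\Pr\{L(y^n)\ge e^{n\tau}/2\}\to0$ uniformly over $y^n\in S_n$. Then there is $s\in(0,R)$ such that $\Pr\{\beta_n\ge e^{-nE}\}\to1$ when the first $\lceil e^{ns}\rceil$ codewords are drawn from $\mu$ and the rest from $\mu'$, all independently.
\end{lemma}

\begin{proof}
The continuous function $g(s)\dfn s-R+\Delta(Q_Y,s)$ satisfies $g(0)<\tau-R$ and $g(R)>\tau$. For a small $\epsilon>0$, choose $s\in(0,R)$ with $g(s)=\tau-\epsilon$, and let $\calJ$ consist of the first $\lceil e^{ns}\rceil$ indices.

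The distribution of $L_{\calJ}(y^n)$ is the same for all $y^n\in S_n$, and we claim that $\frac1n\log L_{\calJ}(y^n)\to g(s)$ in probability. Fix $\eta\in(0,s)$. With probability tending to one, no codeword in $\calJ$ has empirical mutual information above $s+\eta$ with $y^n$. The other types contribute at most $e^{ng(s+\eta)+o(n)}$ in expectation. In the opposite direction, approximate the maximizer in $\Delta(Q_Y,s-\eta)$ by types with output marginal $Q_Y^{(n)}$, using (T3). Then (T2) gives $L_{\calJ}(y^n)\ge e^{n(s-R+\Delta(Q_Y,s-\eta))-o(n)}$ with probability tending to one. Letting $\eta\downarrow0$ proves the claim.

Together with the assumption on $\mu'$, this shows that $e^{n(\tau-2\epsilon)}\le L(y^n)<e^{n\tau}$ with probability tending to one, uniformly over $S_n$. By Markov's inequality, with probability tending to one this holds on at least half of $S_n$. In that case $\beta_n\ge\frac12P_0(S_n)e^{n(\tau-2\epsilon)}\ge e^{-nE}$, provided that $\epsilon$ is small enough and $n$ is large.
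\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Consider the convex set $\calD\dfn\{Q_Y:\Dm(Q_Y)\le E+\tau\}$. If $\Delta(Q_Y,R)=\tau$ for some $Q_Y\in\calD$, the maximizer $Q'$ has $\imath(Q')\le R+\tau$ and, by~\eqref{eq:i}, $\Dc(Q')=\Dm(Q_Y)-\tau\le E$. This contradicts~\eqref{eq:star}. Since $\Delta$ is continuous, and $\calD$ contains $P_Y$ whenever it is non-empty,
\begin{equation}
\text{on }\calD,\quad\Delta(Q_Y,R)-\tau\text{ is non-zero and has the sign of }\Delta(P_Y,R)-\tau.
\label{eq:sign}
\end{equation}

\emph{Part (a).} If $\tau\ge\Delta(P_Y,R)$, then by~\eqref{eq:sign} any $Q$ satisfying~\eqref{eq:limitQ} contradicts~\eqref{eq:star}. So the event is eventually empty. Next, let $E<E_0$. If no $Q\in\calQ$ has $\imath(Q)<\tau$, then $\beta_n=0$. Otherwise, for $\gamma\ge0$ and every codebook, the convexity of $z\mapsto z^{-\gamma}$ and the Gibbs variational formula give
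\[
\beta_n\le e^{n(1+\gamma)\tau}\sum_{y^n}P_0(y^n)L(y^n)^{-\gamma}
\le\exp\Bigl\{n\tau-n\min_{Q\in\calQ}\bigl[D(Q\|P_X\times P_Y)+\gamma(\imath(Q)-\tau)\bigr]\Bigr\}.
\]
By Lagrange duality, optimizing over $\gamma$ yields $\beta_n\le e^{-nE_0}$.

\medskip
We prove part (b) in four steps. From now on, $E+\tau>0$, and $\Delta(Q_Y,R)>\tau$ on $\calD$. Call $Q_{UY}$ \emph{admissible} if $\calU$ is any finite set and $D(Q_{Y|U}\|P_Y|Q_U)\le E+\tau$. Its output marginal then lies in $\calD$.

\medskip
\emph{Step 1: properties of $\kappa$.} By compactness, $\kappa$ is lower semicontinuous for each fixed $\calU$. Let $Q_{UY}$ be admissible. By continuity, $\Delta(Q_Y,s)>\tau$ for some $s<R$. Extend the corresponding maximizer by the Markov chain $U-Y-X$, and mix slightly with the extension in which $X$ is independent of $(U,Y)$. This gives a positive kernel $Q_{X|UY}$ that satisfies the inequality constraints of~\eqref{eq:kappa} strictly. In particular, $0\le\kappa(Q_{UY})\le R$. Since~\eqref{eq:kappa} is a convex program in the kernel, its value can be approached by strictly feasible extensions, and optimal Lagrange multipliers exist~\cite[Theorem 28.2]{Rock}.

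Write the objective as $\sum_uQ_U(u)D(Q_{X|U=u}\|P_X)$, and write $I_Q(X;U,Y)$ as $D(Q_{X|UY}\|P_X|Q_{UY})$. The objective and all constraints, including $Q_X=P_X$, are then averages over $u$. So the Lagrangian is minimized separately for each $u$. At the optimal multipliers, this gives $\kappa(Q_{UY})=\sum_uQ_U(u)h(u)$, where $h(u)$ depends only on the multipliers and on $Q_{Y|U=u}$. If $Q_U$ is replaced by $Q'_U$, weak duality shows that the new value of $\kappa$ is at least $\sum_uQ'_U(u)h(u)$. Admissibility is a single linear inequality in $Q'_U$, so the maximum of this sum is attained by a $Q'_U$ with at most two atoms. Therefore
\begin{equation}
\kappa(Q_{UY})\le R-\rMD(E)\quad\text{for every admissible }Q_{UY}.
\label{eq:card}
\end{equation}

\emph{Step 2: the event is non-empty.} Suppose first that $\tau\le\imath(P_X\times P_Y)$. Since $E>E_0$, some $Q$ has $\imath(Q)<\tau$ and $D(Q\|P_X\times P_Y)<E+\tau$. Moving $Q$ towards $P_X\times P_Y$ does not increase this divergence, and brings $\imath(Q)$ as close to $\tau$ from below as we wish. We thus obtain $Q$ with $\imath(Q)<\tau$ and $\Dc(Q)=D(Q\|P_X\times P_Y)-\imath(Q)<E$. A codebook of $M$ identical words then has $\beta_n\ge e^{-n\Dc(Q)-o(n)}\ge e^{-nE}$.

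If $\tau>\imath(P_X\times P_Y)$, apply Lemma~\ref{lem:refill} with $\mu'$ concentrated on a single word $x^n$, and with $S_n=\calT(Q^{(n)}|x^n)$, where $Q^{(n)}\to P_X\times P_Y$. Its assumptions hold because $P_0(S_n)=e^{-o(n)}$ and $e^{n\imath(Q^{(n)})}=o(e^{n\tau})$. In both cases the event is non-empty for large $n$, and (T4) gives $\limsup\Gamma_n\{\beta_n\ge e^{-nE}\}\le R$.

\medskip
\emph{Step 3: lower bound on the probability.} In view of Step 2, assume that $\rMD(E)<R$, and let $0<r<R-\rMD(E)$. Choose an admissible $Q_{UY}$ with $\kappa(Q_{UY})>r$. After a slight mixing with $Q_U\times P_Y$, we may assume that $D(Q_{Y|U}\|P_Y|Q_U)<E+\tau$. Take types $Q_{UY}^{(n)}\to Q_{UY}$, and fix $u^n$ of type $Q_U^{(n)}$. Let $S_n$ be the set of all $y^n$ that have joint type $Q_{UY}^{(n)}$ with $u^n$, so that $-\frac1n\log P_0(S_n)\to D(Q_{Y|U}\|P_Y|Q_U)$. Let $B$ be the set of words in $\calT(P_X)$ whose empirical mutual information with $u^n$ exceeds $r$. Then $\mu(B)\le e^{-nr+o(n)}$, and $\mu'\dfn\mu(\cdot\,|B^c)\le2\mu$ for large $n$.

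We check the remaining assumptions of Lemma~\ref{lem:refill}. Since $\kappa(Q_{UY})>0$, the independent extension is infeasible in~\eqref{eq:kappa}, which means that $\imath(P_X\times Q_Y)<\tau$. Since $\kappa(Q_{UY})>r$, compactness gives $\delta>0$ such that, for large $n$, the joint type $Q'$ of $(u^n,x^n,y^n)$ satisfies
\[
I_{Q'}(X;U,Y)\ge R+\delta\quad\text{or}\quad\imath(Q'_{XY})-I_{Q'}(X;U,Y)\le\tau-\delta
\]
for all $x^n\in\calT(P_X)\setminus B$ and $y^n\in S_n$. For a given $y^n\in S_n$, a word drawn from $\mu'$ produces the type $Q'$ with probability at most $e^{-nI_{Q'}(X;U,Y)+o(n)}$. Among $M$ such words, a type of the first kind occurs with probability at most $e^{-n\delta+o(n)}$. The types of the second kind contribute at most $e^{n(\tau-\delta)+o(n)}$ to the expectation of $L(y^n)$. So the lemma applies.

The ensemble in Lemma~\ref{lem:refill} is the original one, conditioned on the event that all but the first $\lceil e^{ns}\rceil$ codewords avoid $B$. Hence, for large $n$,
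\[
\Pr\{\beta_n\ge e^{-nE}\}\ge\tfrac12(1-\mu(B))^M\ge\exp\{-e^{n(R-r)+o(n)}\}.
\]
Letting $r\uparrow R-\rMD(E)$ gives $\limsup\Gamma_n\{\beta_n\ge e^{-nE}\}\le\rMD(E)$. By Theorem~\ref{thm:MD}(b), it follows that $\rMD(E)>0$.

\medskip
\emph{Step 4: upper bound on the probability.} Fix $\epsilon\in(0,\rMD(E)/3)$, and apply Lemma~\ref{lem:hole} with $K=e^{n(\rMD(E)-3\epsilon)}$. It suffices to show that, for large $n$, a codebook which has a set $B$ as in that lemma satisfies $\beta_n<e^{-nE}$. Suppose that this fails for infinitely many $n$. We pass to subsequences as needed.

By~\eqref{eq:ab}, the missed outputs have $P_0$-probability at least $e^{-n(E+\tau)}$. Let $S$ consist of the missed outputs in the type class that carries the largest part of this probability. Lemma~\ref{lem:its} gives a causal map, a type $Q_{UY}^{(n)}$ on an alphabet that does not depend on $n$, and a set $S'\subseteq S$. Assume that $Q_{UY}^{(n)}\to Q_{UY}$. As $P_0$ is constant on $S$, \eqref{eq:c1} gives
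\[
e^{-n(E+\tau)-o(n)}\le P_0(S')\le\exp\bigl\{-nD(Q^{(n)}_{Y|U}\|P_Y|Q^{(n)}_U)\bigr\},
\]
so $Q_{UY}$ is admissible. By Step 1 and~\eqref{eq:card}, it has an extension $Q$ with $Q_X=P_X$ and
\begin{equation}
I_Q(X;U)\le R-\rMD(E)+\epsilon,\qquad I_Q(X;U,Y)<\min\{R,\ \imath(Q_{XY})-\tau\}.
\label{eq:ext}
\end{equation}
Apply (T3) to the pair $(X,(U,Y))$, starting from any convergent subsequence of joint types with marginals $P_X$ and $Q_{UY}^{(n)}$. We obtain types $Q^{(n)}_{UXY}\to Q$ with these marginals. For $y^n\in S'$, let
\[
G(y^n)\dfn\{x^n:\ (u^n(y^n),x^n,y^n)\text{ has type }Q^{(n)}_{UXY}\}\subseteq\calT(Q^{(n)}_{XY}|y^n).
\]
Then $M\mu(G(y^n))=e^{n(R-I_Q(X;U,Y))+o(n)}$. Since $y^n$ is missed, \eqref{eq:L} gives
\[
N(Q^{(n)}_{XY}|y^n)\le e^{n(R+\tau-\imath(Q_{XY}))+o(n)}.
\]
By~\eqref{eq:ext}, $M\mu(G(y^n))$ is exponentially larger than both this number and $n^2$. So~\eqref{eq:hole} implies that at least half of $G(y^n)$ lies in $B$.

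Now count the pairs $(x^n,y^n)$ with $y^n\in S'$ and $x^n\in G(y^n)\cap B$. Using Lemma~\ref{lem:its} for a lower bound and~\eqref{eq:c2} for an upper bound,
\[
e^{n(H_Q(Y|U)-\epsilon)}\,e^{nH_Q(X|U,Y)}\,e^{-o(n)}\le|B|\,e^{nH_Q(Y|U,X)}.
\]
Thus $|B|\ge e^{n(H_Q(X|U)-\epsilon)-o(n)}$, and therefore
\[
M\mu(B)\ge e^{n(R-I_Q(X;U)-\epsilon)-o(n)}\ge e^{n(\rMD(E)-2\epsilon)-o(n)}.
\]
This contradicts $M\mu(B)<K$. Hence $\Pr\{\beta_n\ge e^{-nE}\}\le e^{-K/16}$ for large $n$, and letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\section{Discussion on the Tail Rates}
\label{sec:disc}

In both upper tails, $e^{n\rho}$ is the number of codewords that the optimal construction displaces. An excess of false alarms is produced by \emph{repetition}: the first term of~\eqref{eq:rFA} counts the copies of a word that are needed to cross the threshold, and the second counts the distinct words. For example, if $0<E\le I(X;Y)\le R+\tau$, then
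\[
\rFA(E)=R+\tau-E,
\]
because the objective in~\eqref{eq:rFA} is at least $R+\tau-E+\Dc(Q)$, with equality at $P_X\otimes W$. When $\rMD(E)<R$, an excess of missed detections is produced by a \emph{hole}: the codewords correlated with one sequence $u^n$ are thinned out.

Holes do occur, so the isoperimetric term in~\eqref{eq:rMD} cannot be dropped. Take binary alphabets, uniform $P_X$, $W(1|0)=10^{-7}$, $W(1|1)=\frac12$, $R=1$ and $\tau=-0.3$. Here $\Delta(P_Y,R)=0$ and $\imath(P_X\times P_Y)<\tau$, so $E_0=0.3$. If $\Dm(Q_Y)\le\frac18$, Pinsker's inequality shows that $a\dfn Q_Y(1)-P_Y(1)$ satisfies $|a|\le\frac14$. Changing $W(1|1)$ to $\frac12+2a$ then gives a joint distribution with marginal $Q_Y$ and $\Dc\le8a^2\le4\Dm(Q_Y)$. Hence $\Delta(Q_Y,s)\ge-3\Dm(Q_Y)$ for such $Q_Y$ and all $s\ge\log2$. For $(\tau',R')$ near $(\tau,R)$, a feasible point of~\eqref{eq:EMD} therefore has $\Dm\ge-\tau'/3$ and $\Dc>\Dm-\tau'$, which gives $\EMD^-\ge0.4$.

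Now let $U=1$ with probability $0.05$, let $Y=1$ when $U=1$, and let $Y\sim P_Y$ when $U=0$. Then $D(Q_{Y|U}\|P_Y|Q_U)\le0.05\log4<0.07$. Any extension in which $X\sim P_X$ is independent of $U$ satisfies
\[
\imath(Q_{XY})-I_Q(X;U,Y)\le0.05\cdot\tfrac12\log(8\cdot10^{-7})<-0.35<\tau,
\]
so $\kappa(Q_{UY})>0$. Thus Theorem~\ref{thm:exact}(b) applies with $0<\rMD(E)<R$ for all $E\in[0.37,0.4)$.

The noiseless binary channel, with uniform input and $R<\log2$, illustrates three further points. First, the order $nM$ in the lower tails cannot be improved. For $0<\tau<\log2-R$ we have $\EFA^+=\log2-R$, whereas a codebook of identical words has $\alpha_n=2^{-n}$. For $\log2-R<\tau<\log2$ we have $\EMD=0$, whereas the same codebook has $\beta_n=0$. In both cases (T4) gives a matching lower bound. Second, in the latter case $\E\{\log\beta_n\}=-\infty$ for every $n$. So the conditioning in Corollary~\ref{cor:MD} is necessary, and the unconditional statement in~\cite[Corollary 2]{MerhavB} fails. Third, discontinuity points do need separate treatment. At $\tau=\log2-R$, if $e^{nR}$ is never an integer, every unrepeated codeword is missed and $\beta_n\to1$ in probability. Had we rounded $e^{nR}$ down instead of up, $\beta_n$ would be zero.

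\section{Mismatched Detection}
\label{sec:mismatch}

Following~\cite{MerhavB}, suppose now that the detector forms its likelihood ratio with a channel $\tilde W$ and the corresponding output marginal $\tilde P_Y$, while the error probabilities are evaluated under $P_0$ and $W$. Assume that $\tilde W(y|x)>0$ whenever $W(y|x)>0$. Let $\tilde\calQ\supseteq\calQ$ be the set of distributions with $Q_X=P_X$ that vanish wherever $\tilde W$ does, and let
\[
\tilde\imath(Q)\dfn\sum_{x,y}Q(x,y)\log\frac{\tilde W(y|x)}{\tilde P_Y(y)}.
\]
Replace $(\calQ,\imath)$ by $(\tilde\calQ,\tilde\imath)$ in the definitions of $\lambda$, $\Delta$, $\EFA$ and $\rFA$. In~\eqref{eq:EMD}, use $\tilde\imath$ and the new $\Delta$, but keep $Q\in\calQ$. The divergences $\Dm$ and $\Dc$ are unchanged. The resulting exponents are those of~\cite[Theorem 3]{MerhavB}.

\begin{theorem}
\label{thm:mm}
If $\tilde W(y|x)>0$ whenever $W(y|x)>0$, then Theorems~\ref{thm:FA} and~\ref{thm:MD} hold for the mismatched detector, with the above replacements.
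\end{theorem}

\begin{proof}
The mismatched statistic is given by~\eqref{eq:L} with $(\tilde\calQ,\tilde\imath)$ in place of $(\calQ,\imath)$. The set $\tilde\calQ$ is compact and convex, it contains $P_X\otimes W$, and $\tilde\imath$ is finite and affine on it. The proof of Theorem~\ref{thm:FA} uses no other property of the statistic.

In the proof of Theorem~\ref{thm:MD}, the type $Q$ of the transmitted codeword ranges over $\calQ$, and the competing types $Q'$ range over $\tilde\calQ$. Since $\calQ\subseteq\tilde\calQ$, the approximations supplied by (T3) stay in $\tilde\calQ$. The inequality $\Delta\le0$ still holds, by data processing for $\tilde W$. The implication~\eqref{eq:star} and the first two inequalities of~\eqref{eq:limitQ} are unchanged, and the third is not used in that proof.
\end{proof}

We do not claim a mismatched version of Theorem~\ref{thm:exact}. Its proof relies on the fact that, in~\eqref{eq:ab}, the same function $L$ determines both the decision and the cost of a miss.

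\section{Conclusion}
\label{sec:conclusion}

Away from the discontinuities of the exponents, self-averaging in the soft-covering test holds with doubly exponential certainty, for every DMC. The lower tails are either empty or have probability $e^{-\Theta(nM)}$. The upper tails, when non-empty, have the exact rates~\eqref{eq:rFA} and, for positive channels,~\eqref{eq:rMD}, apart from the boundary cases $\rFA(E)=R$ and $E=E_0$. We have not determined the constants in the lower tails, or when those tails are empty. The exact rate of the MD upper tail at negative thresholds also remains open for channels with zero entries and for mismatched detectors, where we have only a doubly exponential upper bound.

\end{document}
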